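# A Short Proof of the FINE Eigenvector Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

FINE detects noisy labels by comparing each feature vector with the first eigenvector of its class gram matrix. Its main guarantee, due to Kim, Ko, Cho, Choi and Yun, bounds the distance between this eigenvector and the direction of the clean data. Known proofs of such bounds combine a perturbation theorem with a concentration theorem for random matrices. In this paper, we give a self-contained proof that quotes neither. An independent copy of the data and one Gaussian test vector reduce the sampling error to moments of chi-square variables. Projecting the eigenvalue equation then finishes the argument. The resulting bound has explicit constants and a better dependence on the noise ratio and the class angle. We also determine how the constant hidden in the original statement must depend on the noise level.

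## 1 Introduction

Large training sets often contain incorrect labels, and deep networks can memorize them. A common remedy is to remove suspicious instances during training. Kim et al. [1] proposed such a detector, FINE, which keeps the instances whose features align with the first eigenvector $u$ of their class gram matrix. The detector is useful when $u$ is close to the mean direction $v$ of the clean features. For a model with two Gaussian clusters in $\mathbb R^d$, Theorem 1 of [1] states that, with probability at least $1-\delta$,

$$
\|uu^\top-vv^\top\|\le
\frac{3\tau\cos\theta+\mathcal O(\sigma^2r)}{1-\tau(\sin\theta+3\cos\theta)-\mathcal O(\sigma^2r)},
\qquad r=\sqrt{\frac{d+\log(4/\delta)}{N_+}}. \tag{1}
$$

Here $N_+$ counts the clean instances, $\tau$ is the ratio of noisy to clean instances, $\theta$ is the angle between the cluster means, and $\sigma^2$ is the variance of the white noise.

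A proof of (1) has two tasks: (i) controlling the gram matrix in all directions at once, and (ii) passing from the matrix to its eigenvector. In [1], the first is handled by an $\epsilon$-net and sub-exponential tail bounds. The second is handled by Weyl's inequality and the Davis–Kahan theorem, applied to an auxiliary matrix. These tools are more general than the problem requires, since the noise is Gaussian and only one eigenvector is involved.

We use these two features to replace each task with a short calculation. The paper makes three contributions.

- We prove (1) from the formula for chi-square moments and the inequalities of Jensen, Minkowski and Markov. The proof needs no net, union bound, moment generating function or perturbation theorem.
- The same proof replaces $3\tau\cos\theta$ by $\tau\sin\theta\cos\theta$, and $1-\tau(\sin\theta+3\cos\theta)$ by $1+\tau\cos2\theta$.
- We show that the constant in $\mathcal O(\cdot)$ can be taken to be $20(1+1/\sigma)$, and that it cannot be smaller than $(1+1/\sigma)/5$. Thus (1) holds with an absolute constant when $\sigma\ge1$, but is false if a single constant is required for all $\sigma>0$.

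**Organization.** Section 2 reviews earlier work and identifies the ideas we borrow. Section 3 states the theorem, Section 4 compares the available proofs, and Section 5 concludes. Appendix A contains the complete proofs.

## 2 Related Works

Kim et al. [1] introduced the model and the bound studied here. Zou and Xia [2] recently used the same model to compute the population gap between clean and noisy alignment scores. We know of no second proof of (1) in the literature, so we also discuss the general results from which one can be assembled.

**Eigenvector Perturbation.** The standard tool is the theorem of Davis and Kahan [3], often in the form given by Yu et al. [4]. Azizyan et al. [5] combined a variant of it with concentration bounds to analyze the centered covariance of a balanced two-Gaussian mixture. Their error bound already involves both $\sigma$ and $\sigma^2$. Projecting the eigenvalue equation, as we do, is the classical mechanism behind [3] in the case of one vector.

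**Covariance Concentration.** The textbook proof combines a net with Bernstein's inequality [6]. For Gaussian data, one can instead use comparison inequalities and concentration of measure [7]. Van Handel [8] combined decoupling with Gaussian comparison, which is the route closest to ours. Zhivotovskiy [9] avoided nets through a variational formula for entropy. Our use of the sum and difference of two independent samples is the decoupling argument of Levina and Vershynin [10, Lemma 3.2], applied to uncentered data.

**Maxima from Moments.** Estimating a matrix norm with a random test vector goes back at least to Dixon [11]. Barvinok [12, Corollary 3.1] bounded the maximum of a polynomial on the sphere by its even moments. Our Lemma 1 is essentially the degree-one case of his inequality, and we prove it directly. Latała and Nayar [13] gave related comparisons of weak and strong moments. We claim none of these devices as new. Our contribution is to combine them so that no concentration estimate remains to be proved.

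## 3 Method

FINE forms the gram matrix $\Sigma=\sum_i x_ix_i^\top$ of the features that share an observed label. It takes a unit eigenvector $u$ for the largest eigenvalue and gives $x_i$ the alignment score $\langle u,x_i\rangle^2$. We study $u$ in the setting of [1].

### 3.1 Perturbation Analysis for the First Eigenvector

**Notations.** The observed class contains $N_+\ge1$ clean and $N_-\ge0$ noisy instances. Put $N=N_++N_-$ and $\tau=N_-/N_+$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

**Assumption 1.** The features $x_1,\dots,x_N\in\mathbb R^d$ are independent. Clean features have law $\mathcal N(v,\sigma^2I)$ and noisy features have law $\mathcal N(w,\sigma^2I)$, where $\|v\|=\|w\|=1$ and $\sigma>0$.

Let $\theta=\angle(v,w)$. As in the proof in [1], we take $\cos\theta\ge0$, so that $\theta\in[0,\pi/2]$. This loses nothing, because replacing $w$ by $-w$ preserves the law of $\Sigma$. The bound (1) is meaningful only when its denominator is positive.

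**Theorem 1 (Explicit bound for the perturbation of the first eigenvector).** *Under Assumption 1, let $\delta\in(0,1)$, let $r$ be as in (1), and put*

$$\eta=20(\sigma+\sigma^2)\,r .$$

*If $\tau\le1$ and $\eta<1+\tau\cos2\theta$, then with probability at least $1-\delta$,*

$$
\|uu^\top-vv^\top\|\le\frac{\tau\sin\theta\cos\theta+\eta}{1+\tau\cos2\theta-\eta}. \tag{2}
$$

*Consequently, for any parameters that make the denominator below positive, with probability at least $1-\delta$,*

$$
\|uu^\top-vv^\top\|\le\frac{3\tau\cos\theta+\eta}{1-\tau(\sin\theta+3\cos\theta)-\eta}. \tag{3}
$$

Since $\eta=20(1+1/\sigma)\,\sigma^2r$, Eq. (3) is Eq. (1) with a constant independent of $d$, $N_+$, $N_-$, $\theta$ and $\delta$. It holds at finite sample sizes. Eq. (2) also covers cases in which (1) gives no information. For example, at $\tau=1/2$ and $\theta=\pi/3$ the denominator of (1) is negative, while the bound (2) tends to about $0.29$ as $N_+\to\infty$.

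**Dependence on the Noise Level.** Write a clean feature as $v+\epsilon_i$. Its contribution to $\Sigma$ includes $v\epsilon_i^\top+\epsilon_iv^\top$, which has order $\sigma$ and not $\sigma^2$. The notation $\mathcal O(\sigma^2r)$ absorbs these terms when $\sigma$ is fixed or bounded away from zero. Theorem 2 in the Appendix shows that the factor $1+1/\sigma$ cannot be avoided. Theorem 1 therefore gives (1) with the best possible constant, up to an absolute factor.

## 4 Comparison

Table 1 lists what each route needs for task (i) once its quoted concentration theorem is unpacked.

| Route | Control of all directions | Probability estimate |
|---|---|---|
| Kim et al. [1]; textbook [6] | Net approximation, covering number, union bound | Sub-exponential tail bound |
| Gaussian processes [7, 8] | Slepian- or Gordon-type comparison | Gaussian concentration of measure |
| Variational method [9] | Entropy duality, choice of prior and posterior | Sub-exponential moment generating function |
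| This paper | Integration against one Gaussian vector | Chi-square moments after decoupling |

*Table 1: Ingredients used to bound the sampling error of the gram matrix.*

**Sampling Error.** After decoupling, the error applied to a fixed vector has the length of a product of two independent Gaussian norms. Its moments can therefore be read off from one formula. The cluster means enter through a single triangle inequality, so neither the two clusters nor the cross terms need separate treatment.

**Eigenvector Error.** The vector $v$ is generally not an eigenvector of $\mathbb E\Sigma$. To apply Davis–Kahan, Kim et al. split $ww^\top$ into four blocks and build an auxiliary matrix. We project the eigenvalue equation onto $v^\perp$, which yields a linear inequality for the desired quantity. No second eigenvalue has to be estimated.

## 5 Conclusion

The FINE eigenvector bound follows from one moment calculation and one projection. The argument also sharpens the bound and identifies its correct dependence on the noise level. It relies on the Gaussian hypothesis of the theorem, which makes the sum and difference of two samples independent. For extensions to general sub-Gaussian noise, the methods of [6, 9] remain the appropriate ones.

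## A Theoretical Guarantees

### A.1 Preliminaries

**Gaussian Moments.** For an integer $k\ge1$ and a random vector or matrix $Y$, write $\|Y\|_{L^{2k}}=(\mathbb E\|Y\|^{2k})^{1/(2k)}$. Let $g_m$ be a standard Gaussian vector in $\mathbb R^m$. The formula for chi-square moments and the AM–GM inequality give

$$
\mu_m:=\mathbb E\|g_m\|^{2k}=m(m+2)\cdots(m+2k-2),
\qquad \|g_m\|_{L^{2k}}\le\sqrt{m+k}. \tag{4}
$$

**Distance between Projections.** Let $P=I-vv^\top$. The symmetric matrix $uu^\top-vv^\top$ has trace zero and rank at most two, so its nonzero eigenvalues, if any, are a pair $\pm s$. Its square has trace $2s^2=2-2\langle u,v\rangle^2$. Hence

$$
s:=\|uu^\top-vv^\top\|=\|Pu\|. \tag{5}
$$

### A.2 Proof of Theorem 1

The first lemma reduces the spectral norm to one fixed direction, and the second treats that direction.

**Lemma 1 (Gaussian test vector).** *Let $A$ be a random matrix with $d$ columns, and let $k\ge d$ be an integer. Then*

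$$\|A\|_{L^{2k}}\le2\sup_{\|a\|=1}\|Aa\|_{L^{2k}},$$

*where the supremum is over deterministic unit vectors.*

*Proof.* Take $g_d$ independent of $A$. For each value of $A$, a top right singular vector $b$ of unit length satisfies $\|Ag_d\|\ge\|A\|\,|\langle b,g_d\rangle|$. Therefore

$$
\mu_1\,\mathbb E\|A\|^{2k}\ \le\ \mathbb E\|Ag_d\|^{2k}\ \le\ \mu_d\sup_{\|a\|=1}\mathbb E\|Aa\|^{2k}.
$$

The left inequality comes from integrating over $g_d$ first, and the right one from integrating over $A$ first. By (4) and $d\le k$,

$$
\frac{\mu_d}{\mu_1}=\prod_{j=0}^{k-1}\Big(1+\frac{d-1}{1+2j}\Big)
\le\prod_{j=0}^{k-1}\Big(1+\frac{k-1}{1+j}\Big)=\binom{2k-1}{k}\le2^{2k}. \qquad\blacksquare
$$

**Lemma 2 (Moments of the gram matrix).** *Under Assumption 1, for every integer $k\ge d$,*

$$\|\Sigma-\mathbb E\Sigma\|_{L^{2k}}\le4\sigma\sqrt k\,\Big(2\sqrt N+\sigma\sqrt{2(N+k)}\Big).$$

*Proof.* Let $X$ be the $N\times d$ matrix with rows $x_i^\top$, so that $\Sigma=X^\top X$. Take an independent copy $X'$, and set $S=X+X'$ and $D=X-X'$. These two matrices are jointly Gaussian and uncorrelated, hence independent. The entries of $D$ are independent $\mathcal N(0,2\sigma^2)$ variables.

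Since $X^\top X-X'^\top X'=\tfrac12(D^\top S+S^\top D)$, Jensen's inequality with respect to $X'$ gives

$$
\|\Sigma-\mathbb E\Sigma\|_{L^{2k}}\le\|X^\top X-X'^\top X'\|_{L^{2k}}\le\|D^\top S\|_{L^{2k}}.
$$

Fix a unit vector $a$. Conditionally on $S$, the vector $D^\top Sa$ has the law of $\sqrt2\,\sigma\|Sa\|\,g_d$. The vector $Sa$ has the law of $2(\mathbb EX)a+\sqrt2\,\sigma g_N$, and $\|(\mathbb EX)a\|\le\sqrt N$ because the rows of $\mathbb EX$ are unit vectors. By (4) and Minkowski's inequality,

$$
\|D^\top Sa\|_{L^{2k}}=\sqrt2\,\sigma\,\|g_d\|_{L^{2k}}\|Sa\|_{L^{2k}}
\le2\sigma\sqrt k\,\Big(2\sqrt N+\sigma\sqrt{2(N+k)}\Big).
$$

Now apply Lemma 1 to $A=D^\top S$. $\blacksquare$

*Proof of Theorem 1.* Put $E=(\Sigma-\mathbb E\Sigma)/N_+$ and $k=\lfloor d+\log(4/\delta)\rfloor$. Then $\max\{d,\log(4/\delta)\}\le k\le r^2N_+$. The hypotheses of (2) give $N\le2N_+$ and $\eta<2$, so $\sigma r<1/10$. By Lemma 2,

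$$
\|E\|_{L^{2k}}\le4\sigma r\big(2\sqrt2+2\sigma+\sqrt2\,\sigma r\big)\le12(\sigma+\sigma^2)r=\tfrac35\eta .
$$

Markov's inequality yields $\mathbb P(\|E\|>\eta)\le(3/5)^{2k}\le e^{-k}\le\delta$.

Suppose now that $\|E\|\le\eta$. Positive scaling and shifts by multiples of $I$ preserve top eigenvectors, so $u$ is a top eigenvector of

$$
H=\Sigma/N_+-(1+\tau)\sigma^2I=vv^\top+\tau ww^\top+E. \tag{6}
$$

Its eigenvalue satisfies $\lambda\ge v^\top Hv\ge1+\tau\cos^2\theta-\eta>0$. Applying $P$ to $\lambda u=Hu$ gives

$$\lambda Pu=\tau\langle w,u\rangle Pw+PEu .$$

We have $\|Pu\|=s$ by (5), and $\|Pw\|=\sin\theta$. Splitting $w$ and $u$ along $v$ and $v^\perp$ shows that $|\langle w,u\rangle|\le\cos\theta+s\sin\theta$. Taking norms, we obtain

$$
(1+\tau\cos^2\theta-\eta)\,s\le\tau\sin\theta\,(\cos\theta+s\sin\theta)+\eta ,
$$

which rearranges to (2).

Finally, suppose that the denominator of (3) is positive. Then $\tau<1$, because $\sin\theta+3\cos\theta\ge1$. The denominator of (2) is at least that of (3), because $\cos2\theta\ge-\sin\theta$. Thus (2) applies, and its numerator is at most that of (3). $\blacksquare$

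### A.3 Additional Theorem

The next result is not used in the proof of Theorem 1. It shows that the dependence of $\eta$ on $\sigma$ is necessary.

**Theorem 2 (Necessity of the term linear in $\sigma$).** *Let $d=2$, $v=(1,0)^\top$ and $w=(0,1)^\top$. Fix $\sigma>0$ and a rational $\tau\in[0,1)$. As $N_+\to\infty$ with $N_-=\tau N_+$,*

$$
\sqrt{N_+}\,\|uu^\top-vv^\top\|\ \longrightarrow\ \frac{\sqrt{(1+\tau)(\sigma^2+\sigma^4)}}{1-\tau}\,|g_1|
\quad\text{in distribution.} \tag{7}
$$

*Hence, if (1) holds for $\delta=1/2$ and all large $N_+$ with each $\mathcal O$-term replaced by $K\sigma^2r$, then $K\ge(1+1/\sigma)/5$.*

*Proof.* In (6) we have $H=\operatorname{diag}(1,\tau)+E$. The law of large numbers gives $E\to0$ in probability, and so $\lambda\to1$ in probability. The second row of $Hu=\lambda u$ reads

$$(\lambda-\tau-E_{22})\,u_2=E_{21}u_1 .$$

It follows that $u_2\to0$ and $|u_1|\to1$ in probability. The variable $N_+E_{21}$ is a sum of $N$ independent copies of $(1+\sigma\xi)\sigma\xi'$, where $\xi$ and $\xi'$ are independent standard Gaussians. Each copy has mean zero and variance $\sigma^2+\sigma^4$. Since $s=|u_2|$ by (5), the central limit theorem and Slutsky's lemma give (7).

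For $\delta=1/2$, the right side of (1), multiplied by $\sqrt{N_+}$, tends to $K\sigma^2\sqrt{2+\log8}/(1-\tau)$. If the bound holds with probability at least $1/2$, this limit must be at least the median of the limit law in (7). The median of $|g_1|$ exceeds $2/3$, and $\sqrt{2+\log8}<2.1$. Therefore

$$
K\sigma^2\ge\frac{2/3}{2.1}\sqrt{\sigma^2+\sigma^4}\ge\frac{2/3}{2.1\sqrt2}\,(\sigma+\sigma^2)\ge\frac{\sigma+\sigma^2}{5}. \qquad\blacksquare
$$
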